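# Simultaneously Efficient Allocation with Low-Rank Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible items are evaluated in $\ell$ dimensions, one allocation can attain a $1/\ell$ fraction of the optimal welfare in every dimension, up to a few goods, and this ratio is tight. We ask whether $\ell$ can be replaced by the rank $r$ of the valuations, which may be constant while $\ell$ is arbitrarily large. For nonnegative additive valuations, we answer this question for every $p$-mean welfare with $p\le1$. For utilitarian welfare, some Pareto optimal allocation attains the ratio $1/r$ up to a single good. For Nash welfare, the same holds up to one good per agent. Both results follow from a generalization of the Nash product to the volume of a polytope. Without Pareto optimality, the ratios $1/r$ and $1/(r+\varepsilon)$, respectively, are attainable in polynomial time. Allowing $r$ goods per agent, we determine the optimal ratio for every $p\in[0,1]$ and every scale-invariant domain of value vectors, with the number of agents unrestricted. It is the reciprocal of the domain's total sensitivity, and it equals $1/r$ on every linear domain. In contrast, for every $p<0$, including egalitarian welfare, the optimal ratio is $1/\ell$ even at rank two.

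## 1 Introduction

Allocations are often judged by several criteria at once. An assignment of jobs to servers should perform well at every hour of the day, and an assignment of staff to teams should perform well under every forecast of demand. Kawase, Roy, and Sanpui [12] formalized such problems as *multidimensional efficient allocation* (MDEA), in which each agent has an additive valuation in each of $\ell$ dimensions. For both utilitarian social welfare (USW) and egalitarian social welfare (ESW), they proved that the best ratio attainable in all dimensions at once, up to a few goods, is $1/\ell$.

This guarantee says little when $\ell$ is large. They therefore asked which assumptions allow better guarantees, and suggested compressing the dimensions into a few latent factors. As they note, their theorems then concern the compressed representation. Our question is *whether a few latent factors yield a guarantee in all the original dimensions*. The following examples show that the answer depends on the welfare notion.

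**Example 1 (Low rank helps USW).** Divide a day into $\ell\ge3$ slots, and let $\theta_k=2\pi k/\ell$. Suppose that item $j$ gives agent $i$ the nonnegative value $a_{ij}+b_{ij}\cos\theta_k+c_{ij}\sin\theta_k$ in slot $k$. There are only three factors, but they enter with both signs, so a guarantee for each factor need not carry over to the slots. Nevertheless, our results give a ratio of $1/3$ for USW in every slot, up to one good, for every $\ell$.

**Example 2 (Low rank does not help ESW).** In the same model, take $\ell$ agents and $m$ items, each worth $\eta+1-\cos(\theta_k-\theta_i)$ to agent $i$ in slot $k$. If $\eta>0$ is small and $m$ is large, the ESW optimum for slot $k$ gives almost all the items to agent $k$. Every allocation gives some agent $k$ at most $m/\ell$ items, so its ratio in slot $k$ is at most about $1/\ell$.

We show that the boundary between these two behaviors lies exactly at Nash welfare.

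### 1.1 Our Results

Let $r\le\ell$ be the *rank* of an instance, that is, the dimension of the span of its value vectors. Valuations are nonnegative and additive throughout.

For *utilitarian welfare*, some Pareto optimal allocation attains a $1/r$ fraction of the optimum in every dimension, up to one good (Theorem 6). Neither the ratio nor the number of goods depends on $\ell$. Without Pareto optimality, such an allocation can be found in deterministic polynomial time (Theorem 7). As a consequence, the number of voters in the proportionality theorem of Conitzer, Freeman, and Shah [5] can be replaced by the rank of their utilities (Corollary 9).

For *Nash welfare*, some Pareto optimal allocation attains the ratio $1/\bar r$ up to one good per agent, where $\bar r\le r$ is the average rank of the individual agents' valuations. Thus each agent may have her own latent factors. Without Pareto optimality, the ratio $1/(\bar r+\varepsilon)$ is attainable in polynomial time (Theorem 8).

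For *$p$-mean welfare*, we determine the optimal ratio over instances with any number of agents. Suppose that the value vectors come from a domain closed under scaling. For every $p\in[0,1]$, the optimal ratio is $1/\nu$, where $\nu$ is the total sensitivity of the domain. It is attained up to $r$ goods per agent, and no fixed number of goods permits a better ratio (Theorems 12 and 13). Every linear domain of dimension $r$ has $\nu=r$ (Theorem 14). For every $p<0$, the optimal ratio is $1/\ell$, both for rank-two instances and on every linear domain without redundant dimensions (Theorem 15).

Appendix A tabulates these results, and Appendix B contains the proofs omitted from the main text.

### 1.2 Related Work

The closest work is [12], which proves the ratio $1/\ell$ up to one good for USW and up to $\ell$ goods for ESW. The same authors study multidimensional fairness in [13]. Their ESW result uses the iterative rounding of Gölz and Yaghoubizade [8], which builds on Shmoys and Tardos [17]. Our Lemma 11 adapts that rounding.

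The utilitarian problem is equivalent to *public decision making* [5]: items are issues, agents are alternatives, and dimensions are voters. Under this translation, Theorem 4 of [5] shows that maximizing the Nash product gives the ratio $1/\ell$ up to one good, together with Pareto optimality. Its exchange argument, like that of Caragiannis et al. [4], is the model for ours. Later work treats more general constraints [6] and additional share guarantees [11], with shares still determined by the number of voters.

For *divisible* items and USW, a dependence on rank follows from classical geometry. The Minkowski–Radon centroid inequality gives the ratio $1/(r+1)$ (see [9]), and averaging a barycentric spanner [2] gives $1/r$. Standard rounding then loses up to $r$ goods. Total sensitivity was introduced by Langberg and Schulman [14], and its bound by the dimension is known in that literature.

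Several of our tools also have precedents. The polytope in Section 3.1 is a perturbed Macbeath region [16]. The determinant in Section 3.2 is a discrete variant of the one used by Lewis [15], and local search on determinants appears in [2, 3, 10]. Finally, Aldridge [1] applies spectral dimension reduction to matching markets, with a Nash welfare guarantee when one singular value dominates. That guarantee is not a simultaneous one across dimensions.

## 2 Preliminaries

We follow the notation of [12]. An instance has agents $N=[n]$, items $M=\{g_1,\dots,g_m\}$, and dimensions $L=[\ell]$. Agent $i$ has a *value vector* $v_i(g_j)\in\mathbb R_+^\ell$ for each item, with entries $v_{ijk}$, and $v_i(S)=\sum_{g\in S}v_i(g)$. An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $M$. We assume that some value is positive, and write $\Delta=\max_{i,j,k}v_{ijk}$.

The *rank* $r$ is the dimension of the span of all value vectors. Let $r_i$ be the dimension of the span of agent $i$'s value vectors, and let $\bar r=\frac1n\sum_ir_i$.

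Let $\mathrm{Umax}_k=\sum_j\max_iv_{ijk}$. Let $D_k(\mathbf A)$ consist of the items whose owner does not have the highest value for them in dimension $k$. An allocation is *$\alpha$-sUmax $c$* if, for every $k\in L$,
$$\sum_{i}v_i(A_i)_k\ \ge\ \alpha\,\mathrm{Umax}_k-\max_{B\subseteq D_k(\mathbf A):\,|B|\le c}\ \sum_{g_j\in B}\max_iv_{ijk}.$$

For $p\in[-\infty,1]$, let $W_p(a)=(\frac1n\sum_ia_i^p)^{1/p}$, extended by continuity. The cases $p=1,0,-\infty$ are the arithmetic mean, the geometric mean (Nash welfare), and the minimum. On $\mathbb R^n_+$, the function $W_p$ is continuous, monotone, concave, homogeneous of degree one, and at most $W_1$. Define
$$\mathrm{Wmax}_{p,k}=\max_{\mathbf A}W_p\big((v_i(A_i)_k)_{i\in N}\big),\qquad v_i^{+c}(A_i)_k=\max_{B\subseteq M\setminus A_i:\,|B|\le c}v_i(A_i\cup B)_k.$$
An allocation is *$\alpha$-sW$_p$max $c$* if $W_p\big((v_i^{+c}(A_i)_k)_{i\in N}\big)\ge\alpha\,\mathrm{Wmax}_{p,k}$ for every $k$. This notion allows $c$ goods per agent. The notion $\alpha$-sEmax $c$ of [12] is the case $p=-\infty$, except that each added good counts at its highest value over all agents.

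Our impossibility results rule out even the weaker condition
$$W_p\big((v_i(A_i)_k+c\Delta)_{i\in N}\big)\ge\alpha\,\mathrm{Wmax}_{p,k}\qquad(k\in L).\tag{1}$$
They therefore also apply to $\alpha$-sUmax $c$ when $p=1$ and to $\alpha$-sEmax $c$ when $p=-\infty$.

An allocation is *PO-USW* if no allocation Pareto dominates its vector $\sum_iv_i(A_i)$. It is *PO-agent* if no allocation Pareto dominates its vector $(v_i(A_i)_k)_{i\in N,k\in L}$.

## 3 Maximizing Volume

In this section, we prove the statement underlying our one-good guarantees.

Let $S_1,\dots,S_m$ be finite nonempty lists of vectors in $\mathbb R_+^\ell$ that together span a space $V$ of dimension $r\ge1$. A *selection* chooses $y_j\in S_j$ for each $j$. It is Pareto optimal if no selection Pareto dominates its sum $u=\sum_jy_j$. The *claim* on $j$ is the least $\sigma_j\ge0$ such that
$$w_k\le\sigma_j\,(u_k-y_{jk}+w_k)\qquad(w\in S_j,\ k\in[\ell]).\tag{2}$$
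Thus $\sigma_j$ is the largest share of any coordinate that an option in $S_j$ would supply if it replaced $y_j$.

**Theorem 3.** *Some Pareto optimal selection satisfies $\sum_j\sigma_j\le r$.*

### 3.1 The Volume Rule

Delete the coordinates that vanish on $V$. The cone $C=V\cap\mathbb R^\ell_+$ then contains a strictly positive vector, namely the sum of all listed vectors. For strictly positive $x\in\mathbb R^\ell$, not necessarily in $V$, define
$$K(x)=\{z\in V:0\le z\le x\},\qquad\Phi(x)=\operatorname{vol}_rK(x)>0.$$
If $V=\mathbb R^\ell$, then $\Phi$ is the Nash product. In general, it behaves like a product of only $r$ factors.

**Lemma 4.** *For every strictly positive $x$, there is an additive function $\pi_x:C\to\mathbb R_+$ such that every $y\in C$ satisfies:*

1. *$\Phi(x+y)\ge(1+y_k/x_k)\,\Phi(x)$ for every $k$;*
2. *$\Phi(x-y)\ge(1-\pi_x(y))\,\Phi(x)$ if $x-y$ is strictly positive;*
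3. *$\pi_x(y)\le r$ if $y\le x$.*

The first two parts compare the volume of $K(x)$ with its shadow in direction $y$. For $y\in C$, the facets with $z_k=0$ never face in direction $y$, and this makes the shadow term additive.

To prove Theorem 3, we maximize $\Phi(u+\delta\mathbf 1)$ over all selections for small $\delta>0$. The first two parts then bound $\sigma_j$ by the price $\pi_x(y_j)$ in the limit, and the third part bounds the total price by $r$.

### 3.2 A Polynomial-Time Local Search

If Pareto optimality is not required, a determinant can replace the volume.

**Theorem 5.** *For rational input and rational $\varepsilon\in(0,1]$, a selection with $\sum_j\sigma_j\le r+\varepsilon$ can be found deterministically in time polynomial in the input size and $1/\varepsilon$.*

The algorithm places the selected vectors, with signs, into $r$ groups. It then increases the determinant of the $r$ group sums by changing the vector, group, or sign of one index at a time.

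## 4 Simultaneous Efficiency up to One Good

In this section, we apply these results to allocations.

### 4.1 Utilitarian Welfare

**Theorem 6.** *Every instance of rank $r$ has an allocation that is PO-USW and $(1/r)$-sUmax $1$. Moreover, for each $k$, reassigning at most one item brings its USW in dimension $k$ to at least $\mathrm{Umax}_k/r$.*

*Proof.* Apply Theorem 3 to $S_j=(v_i(g_j))_{i\in N}$. The selection is a PO-USW allocation $\mathbf A$ with USW vector $u$. Fix $k$, and let $d=\max_j(\max_iv_{ijk}-y_{jk})$ be the largest gain from reassigning one item. By (2), $\max_iv_{ijk}\le\sigma_j(u_k+d)$ for every $j$. Summing over $j$ gives $\mathrm{Umax}_k\le r(u_k+d)$. If $d>0$, the item attaining $d$ lies in $D_k(\mathbf A)$, and its highest value is at least $d$. ∎

**Theorem 7.** *For rational valuations, a $(1/r)$-sUmax $1$ allocation can be found in deterministic polynomial time.*

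For $r\ge2$, a violation of $(1/r)$-sUmax $1$ forces $\sum_j\sigma_j$ to exceed $r$ by an inverse polynomial. Hence Theorem 5 yields the exact ratio.

### 4.2 Nash Welfare

**Theorem 8.** *Every instance has an allocation that is PO-agent and $(1/\bar r)$-sW$_0$max $1$. For rational valuations, a $(1/(\bar r+\varepsilon))$-sW$_0$max $1$ allocation, not necessarily PO-agent, can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Use coordinates $N\times L$, with one block for each agent. Represent giving $g_j$ to agent $i$ by the vector that equals $v_i(g_j)$ in block $i$ and is zero elsewhere. These vectors span a space of dimension $n\bar r$. Theorem 3 gives a PO-agent allocation $\mathbf A$ with $\sum_j\sigma_j\le n\bar r$.

Whether or not $g_j\in A_i$, inequality (2) gives
$$v_{ijk}\le\sigma_j\,v_i(A_i\cup\{g_j\})_k\le\sigma_j\,v_i^{+1}(A_i)_k.$$
For any allocation $\mathbf B$, let $s_i=\sum_{g_j\in B_i}\sigma_j$. Then $v_i(B_i)_k\le s_i\,v_i^{+1}(A_i)_k$. Taking geometric means and using $W_0(s)\le W_1(s)\le\bar r$ proves the first statement. Using Theorem 5 in place of Theorem 3 proves the second. ∎

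### 4.3 Other Settings

In public decision making [5], one alternative is chosen for each issue, and voters have nonnegative additive utilities. Call an outcome *$\alpha$-adequate* for a voter if changing at most one issue gives her an $\alpha$ fraction of her maximum possible utility.

**Corollary 9.** *If the voter-by-alternative utility matrix has rank $r\ge1$, some Pareto optimal outcome is $(1/r)$-adequate for every voter. If the alternatives have feature vectors in $\mathbb R^d$, some outcome is $(1/d)$-adequate for all linear utilities that are nonnegative on every alternative.*

The second outcome depends only on the features, so it can be chosen without consulting the voters.

The utilitarian guarantee also tolerates multiplicative error in the low-rank model.

**Corollary 10.** *Suppose that valuations $\tilde v$ of rank $r$ satisfy $v_{ijk}\le\tilde v_{ijk}\le\kappa\,v_{ijk}$ for all $i,j,k$. Then the instance with valuations $v$ has a $(1/(\kappa r))$-sUmax $1$ allocation.*

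## 5 Optimal Ratios for $p$-Mean Welfare

In this section, we determine which restrictions on the value vectors improve the ratio.

A *domain* is a set $Y\subseteq\mathbb R_+^\ell$ that contains a nonzero vector and is closed under multiplication by nonnegative scalars. It need not be convex. An instance is *over $Y$* if all its value vectors lie in $Y$. The *total sensitivity* of $Y$ is
$$\nu(Y)=\sup_{s\ge1}\ \sup_{y_1,\dots,y_s\in Y}\ \sum_{t=1}^s\max_{k\in L}\frac{y_{tk}}{y_{1k}+\dots+y_{sk}},$$
where $0/0=0$. Theorem 3, applied to lists of length one, gives $\nu(Y)\le\dim\operatorname{span}Y$. The inequality can be far from tight. For example, the vectors whose entries are within a factor two of one another span $\mathbb R^\ell$, but form a domain with $\nu\le2$.

A domain is *linear* if $Y=V\cap\mathbb R^\ell_+$, where $V=\operatorname{span}Y$. A linear domain is *irredundant* if no coordinate, as a function on $V$, is a nonnegative combination of the others. The domain of Examples 1 and 2 is linear and irredundant.

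We use the following adaptation of the rounding in [8].

**Lemma 11.** *For every fractional allocation $x$ in an instance of rank $r$, some allocation $\mathbf A$ satisfies $v_i^{+r}(A_i)_k\ge\sum_jx_{ij}v_{ijk}$ for all $i$ and $k$.*

### 5.1 Nonnegative Exponents

**Theorem 12.** *Let $p\in[0,1]$. Every instance of rank $r$ over a domain $Y$ has a $(1/\nu(Y))$-sW$_p$max $r$ allocation.*

The proof finds a fractional allocation that assigns every item to its highest bidders. An agent's bid is her largest marginal contribution to $\log W_p$ over all dimensions. For $p\in[0,1]$, the gradient of $\log W_p$ is an average of gradients of logarithms of weighted utilitarian welfares. This bounds the total of the winning bids by $\nu(Y)$.

The ratio cannot be improved on any domain.

**Theorem 13.** *For every domain $Y$, $p\in[-\infty,1]$, $\alpha>1/\nu(Y)$, and integer $c\ge0$, some instance over $Y$ has no allocation satisfying (1).*

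The construction extends the cyclic instance of [12]. It replaces the unit vectors there by rescaled vectors that nearly attain $\nu(Y)$.

**Theorem 14.** *Every linear domain $Y$ of dimension $r$ has $\nu(Y)=r$.*

Thus $1/r$ is optimal for $p\in[0,1]$ on each individual linear domain. In particular, the ratio $1/3$ in Example 1 is tight.

### 5.2 Negative Exponents

**Theorem 15.** *Let $p\in[-\infty,0)$ and $\ell\ge2$. Every instance of rank $r$ has a $(1/\ell)$-sW$_p$max $r$ allocation. Conversely, for every $\alpha>1/\ell$ and integer $c\ge0$, some instance with $\ell$ agents and $\ell$ dimensions has no allocation satisfying (1). This instance can be chosen to have rank two. Alternatively, it can be chosen over any given irredundant linear domain.*

The existence part is the averaging argument of [12], and the converse generalizes Example 2. When $p<0$, a single agent with low values caps the welfare, and even at rank two each dimension can have a different such agent.

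## 6 Conclusion

We determined when low rank improves simultaneous efficiency under nonnegative additive valuations. On every irredundant linear domain, the optimal ratio is the reciprocal of the rank for $0\le p\le1$ and the reciprocal of the number of dimensions for $p<0$. A few latent factors therefore give a guarantee in all the original dimensions for utilitarian and Nash welfare, but no improvement over $1/\ell$ for egalitarian welfare.

Two questions remain open. Our algorithms do not ensure Pareto optimality, and we do not know whether allocations with the guarantees of Theorem 6 can be found in polynomial time. For $0<p<1$, our guarantee uses $r$ goods per agent, and we do not know whether one good per agent suffices for the ratio $1/r$.

## A Our Results

| Welfare | Valuations | Ratio | Goods allowed | Further properties | Theorems |
|---|---|---|---|---|---|
| USW | rank $r$ | $1/r$ | one in total | PO-USW or polynomial time | 6, 7 |
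| Nash | average rank $\bar r$ | $1/\bar r$ | one per agent | PO-agent, or polynomial time with ratio $1/(\bar r+\varepsilon)$ | 8 |
| $0\le p\le1$ | domain $Y$ | $1/\nu(Y)$ | $r$ per agent | tight on every domain; $\nu=r$ on linear domains | 12–14 |
| $p<0$ | arbitrary | $1/\ell$ | $r$ per agent | tight at rank two and on irredundant linear domains | 15 |

## B Omitted Proofs

### Proof of Lemma 4

Write $K=K(x)$, a full-dimensional polytope in $V$ that contains the origin. For nonzero $y\in C$, let $s(y)$ be $\|y\|_2$ times the $(r-1)$-dimensional volume of the orthogonal projection of $K$ onto $V\cap y^\perp$. A point has $0$-dimensional volume one. Set $s(0)=0$ and $\pi_x(y)=s(y)/\Phi(x)$. All three parts are trivial for $y=0$.

Each line parallel to $y$ that meets $K$ does so in a segment. Passing from $K$ to $K+[0,y]$ lengthens each segment by $\|y\|_2$. Passing to $K\cap(K-y)$ shortens each by at most $\|y\|_2$. We have $K+[0,y]\subseteq K(x+y)$ and, when $x-y$ is strictly positive, $K\cap(K-y)\subseteq K(x-y)$. Fubini's theorem therefore gives
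$$\Phi(x+y)\ge\Phi(x)+s(y),\qquad\Phi(x-y)\ge\Phi(x)-s(y).$$
The second inequality is part 2. If $y_k>0$, each segment has length at most $\|y\|_2\,x_k/y_k$, because $0\le z_k\le x_k$ on $K$. Hence $s(y)\ge\Phi(x)\,y_k/x_k$, which is also true when $y_k=0$. This proves part 1.

For a facet $F$ of $K$, let $|F|$ be its $(r-1)$-dimensional volume, $n_F\in V$ its outer unit normal, and $h_F$ the value of $\langle n_F,\cdot\rangle$ on $F$. Projecting the facets that face in direction $y$, and decomposing $K$ into pyramids with apex $0$, gives
$$s(y)=\sum_F|F|\max\{\langle n_F,y\rangle,0\},\qquad r\,\Phi(x)=\sum_F|F|\,h_F.$$
There are two kinds of facets.

- If $F$ is defined by $z_k\ge0$, then $\langle n_F,y\rangle\le0$ for all $y\in C$, and $h_F=0$. It contributes to neither sum.
- If $F$ is defined by $z_k\le x_k$, then there is $c_F>0$ such that $\langle n_F,z\rangle=c_Fz_k$ on $V$. It contributes $|F|c_Fy_k$ to the first sum and $|F|c_Fx_k$ to the second.

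Thus $s$ is additive on $C$, and $s(y)\le r\,\Phi(x)$ whenever $y\le x$. ∎

### Proof of Theorem 3

Fix $\delta>0$, choose a selection maximizing $\Phi(u+\delta\mathbf 1)$, and let $x=u+\delta\mathbf 1$. If the sum $u'$ of another selection Pareto dominated $u$, then $u'-u$ would be a nonzero vector of $C$. Part 1 of Lemma 4 would then contradict maximality. Hence the selection is Pareto optimal.

For $w\in S_j$ and any $k$, the vector $x-y_j$ is strictly positive, and Lemma 4 gives
$$\Phi(x)\ge\Phi(x-y_j+w)\ge\Big(1+\frac{w_k}{x_k-y_{jk}}\Big)\Phi(x-y_j)\ge\Big(1+\frac{w_k}{x_k-y_{jk}}\Big)\big(1-\pi_x(y_j)\big)\Phi(x).$$
Rearranging yields $\pi_x(y_j)\ge w_k/(x_k-y_{jk}+w_k)$. Consequently,
$$\sum_j\max_{w\in S_j}\max_k\frac{w_k}{\delta+u_k-y_{jk}+w_k}\le\sum_j\pi_x(y_j)=\pi_x(u)\le r.$$
There are finitely many selections, so one of them is a maximizer along a sequence $\delta\to0$. For this selection, the left side tends to $\sum_j\sigma_j$. ∎

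### Proof of Theorem 5

Scale the input to be integral, and let $\Delta$ be its largest entry. By Gaussian elimination, choose a basis $b_1,\dots,b_r$ of $V$ from the lists. Also choose $r$ coordinates such that the restriction $\xi:V\to\mathbb R^r$ to these coordinates is bijective. For every $k$, there is $f_k\in\mathbb R^r$ with $z_k=\xi(z)^\top f_k$ for all $z\in V$.

Let $\eta=\varepsilon/(3(m+r))$ and $\delta=\eta/(r\Delta)$. Add auxiliary lists $S_{m+t}=(\delta b_t)$ for $t\in[r]$. Every coordinate of the sum of the auxiliary vectors is at most $\eta$.

*Algorithm.* For each $j\in[m+r]$, maintain a vector $y_j\in S_j$ and a *label* $e_j\in\mathbb R^r$, which is either zero or a signed standard unit vector. Put
$$E=\sum_{j=1}^{m+r}e_j\,\xi(y_j)^\top.$$
Initially, the original indices have label zero, and index $m+t$ has the $t$th unit vector as its label. Flip one sign if needed to make $\det E$ positive. While changing one pair $(y_j,e_j)$ multiplies $\det E$ by more than $1+\eta$, make such a change. Return $y_1,\dots,y_m$.

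*Running time.* Initially $\det E\ge\delta^r$, and always $\det E\le r!\,((m+r)\Delta)^r$. Hence there are $O(\eta^{-1}r\log(r(m+r)\Delta/\delta))$ iterations. Each computes polynomially many determinants whose entries have polynomial size.

*Guarantee.* At termination, let $D=\det E>0$ and $u=\sum_{j\le m}y_j$. Define
$$E_j=E-e_j\xi(y_j)^\top,\qquad a_j=\xi(y_j)^\top E^{-1}e_j.$$
Then $\det E_j=(1-a_j)D$ and $\sum_{j=1}^{m+r}a_j=\operatorname{tr}(E^{-1}E)=r$.

Fix $j$ and $w\in S_j$, and let $h^\top=\xi(w)^\top\operatorname{adj}(E_j)$. Even if $E_j$ is singular, every label $e$ satisfies
$$\det(E_j+e\,\xi(w)^\top)=\det E_j+h^\top e.$$
The stopping condition therefore implies $\|h\|_\infty\le(a_j+\eta)D$. In particular, $a_j+\eta\ge0$ for all $j\in[m+r]$.

Now let $j\le m$. By nonnegativity, the vector $E_jf_k=\sum_{j'\ne j}e_{j'}y_{j'k}$ has $1$-norm at most $u_k-y_{jk}+\eta$. Since $\operatorname{adj}(E_j)E_j=(\det E_j)I$,
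$$(1-a_j)D\,w_k=h^\top E_jf_k\le(a_j+\eta)D\,(u_k-y_{jk}+\eta).$$
Dividing by $D$ and adding $a_jw_k\le(a_j+\eta)w_k$ gives
$$w_k\le(a_j+\eta)(u_k-y_{jk}+w_k+\eta).$$
If $w_k>0$, then $u_k-y_{jk}+w_k\ge1$ by integrality. Hence $\sigma_j\le(1+\eta)(a_j+\eta)$, and
$$\sum_{j\le m}\sigma_j\le(1+\eta)\big(r+\eta(m+r)\big)\le r+\varepsilon.\qquad∎$$

### Proof of Theorem 7

If $r=1$, all value vectors are nonnegative multiples of one nonnegative vector. Giving each item to an agent with the largest multiple is then optimal in every dimension.

Let $r\ge2$. Apply Theorem 5 to $S_j=(v_i(g_j))_{i\in N}$ with $\varepsilon=1/(25m^2r^2)$. Fix $k$, and abbreviate $u=u_k$ and $y_j=y_{jk}$. Put $w_j=\max_iv_{ijk}$ and $d_j=w_j-y_j$. Let $\mu=\max\{w_j:d_j>0\}$, with $\mu=0$ if there is no such $j$. Then $0\le d_j\le\mu$ for all $j$.

Suppose that the guarantee fails in dimension $k$, that is, $\sum_jw_j>r(u+\mu)$. Then $\sum_jd_j>r\mu+u$, so $\mu>0$ and $u<m\mu$. Let $Q=\sum_jw_j/(u+d_j)$, with $0/0=0$. By (2), $Q\le r+\varepsilon$. We obtain a contradiction in each of three cases.

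*Case $u=0$.* More than $r$ of the $d_j$ are positive, and each contributes one to $Q$. Thus $Q\ge r+1$.

*Case $0<u<\mu/(4r)$.* The function $t\mapsto t/(u+t)$ is increasing and concave, and $Q\ge\sum_jd_j/(u+d_j)$. Decrease the $d_j$ until they sum to $r\mu+u$. Over the polytope $\{d\in[0,\mu]^m:\sum_jd_j=r\mu+u\}$, the concave sum is minimized at a vertex. Every vertex has $r$ entries equal to $\mu$, one equal to $u$, and the rest zero. Hence
$$Q\ge\frac{r\mu}{u+\mu}+\frac12\ge r+\frac14.$$

*Case $u\ge\mu/(4r)$.* Choose $t$ with $y_t\ge u/m$. If $d_t>0$, then $\mu-d_t\ge y_t\ge u/m$. Otherwise, $\mu-d_t=\mu>u/m$. Using also $w_t\ge u/m$ and $u+\mu\le5ru$, we get
$$Q\ge\frac{\sum_jw_j}{u+\mu}+\frac{w_t(\mu-d_t)}{(u+d_t)(u+\mu)}>r+\frac{(u/m)^2}{(5ru)^2}=r+\varepsilon.\qquad∎$$

### Proof of Corollary 9

Let $S_j$ list the utility vectors of the alternatives for issue $j$, with one coordinate per voter. The proof of Theorem 6 gives the first statement.

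For the second, the linear functionals that are nonnegative on all alternatives form a polyhedral cone. Take a finite set of generators of this cone as the voters. Their utility matrix has rank at most $d$, and the statement is trivial if the rank is zero. Otherwise, apply Theorem 3. Inequality (2) is linear in the voter's functional, so it holds throughout the cone with the same $\sigma_j$. The summation in the proof of Theorem 6 now applies to every functional in the cone. ∎

### Proof of Corollary 10

Let $\mathbf A$ be the allocation that Theorem 6 gives for $\tilde v$. For each $k$, reassigning at most one item gives $\tilde v$-welfare at least $\mathrm{Umax}_k/r$, where $\mathrm{Umax}_k$ refers to $v$. The resulting $v$-welfare is at least $\mathrm{Umax}_k/(\kappa r)$. If the reassignment increases the $v$-welfare, then the item lies in $D_k(\mathbf A)$, and the increase is at most its highest value. ∎

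### Proof of Lemma 11

Initially, all agents are *active*. Consider the polytope of fractional allocations whose support lies in that of $x$ and that give every active agent the same value vector as $x$ does. Replace $x$ by a vertex of this polytope. Let $F$ be the set of items split between two or more agents, and stop if $F=\emptyset$.

If $s$ agents are active, the polytope is defined, on the support, by nonnegativity and at most $m+rs$ independent equations. A vertex thus has at most $m+rs$ positive entries. It also has at least $m+|F|$, so $|F|\le rs$. Hence, if $F\ne\emptyset$, some active agent $i$ has $\sum_{g_j\in F}x_{ij}\le r$. Deactivate her and repeat.

The process ends with an integral allocation $\mathbf A$. An agent who is still active has her original value vector. An agent $i$ who was deactivated had her original value vector at that moment. She keeps all items that she then held entirely, because supports only shrink. With $x$ and $F$ taken at that moment, her loss in dimension $k$ is at most $\sum_{g_j\in F\setminus A_i}x_{ij}v_{ijk}$. The coefficients lie in $[0,1]$ and sum to at most $r$. The loss is therefore at most the value, in dimension $k$, of her best set of at most $r$ items outside $A_i$. ∎

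### Proof of Theorem 12

For strictly positive $a\in\mathbb R^n$, let
$$\gamma_i(a)=\frac{\partial\log W_p(a)}{\partial a_i}=\frac{a_i^{p-1}}{\sum_ha_h^p}.$$
Concavity and homogeneity give
$$W_p(b)\le W_p(a)\sum_i\gamma_i(a)\,b_i\qquad(b\in\mathbb R_+^n).\tag{3}$$

We claim that there is a random nonzero vector $\lambda\in\mathbb R^n_+$, whose distribution does not depend on $a$, such that
$$\gamma_i(a)=\mathbb E\Big[\frac{\lambda_i}{\sum_h\lambda_ha_h}\Big].\tag{4}$$
For $p=1$, take $\lambda=\mathbf 1$. For $p=0$, take a uniformly random standard unit vector. For $0<p<1$, take independent positive $p$-stable variables, which satisfy $\mathbb E\,e^{-s\lambda_h}=e^{-s^p}$ for $s\ge0$ [7, Section XIII.6]. Differentiating gives $\mathbb E[\lambda_he^{-s\lambda_h}]=ps^{p-1}e^{-s^p}$ for $s>0$. By Tonelli's theorem, the right side of (4) equals
$$\int_0^\infty\mathbb E\big[\lambda_ie^{-s\sum_h\lambda_ha_h}\big]\,ds=\int_0^\infty p\,(sa_i)^{p-1}e^{-s^p\sum_ha_h^p}\,ds=\gamma_i(a).$$

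Fix $\delta>0$. For a fractional allocation $x$, define vectors $a^k(x)\in\mathbb R^n$ and bids $\beta_{ij}(x)$ by
$$a^k_i(x)=\delta+\sum_jx_{ij}v_{ijk},\qquad\beta_{ij}(x)=\max_k\gamma_i(a^k(x))\,v_{ijk}.$$
The bids are continuous in $x$. By Kakutani's fixed point theorem, some $x$ maximizes $x'\mapsto\sum_{i,j}\beta_{ij}(x)x'_{ij}$ over all fractional allocations $x'$. For this $x$, equation (4) gives
$$\sum_{i,j}\beta_{ij}(x)\,x_{ij}\le\mathbb E\Big[\sum_{i,j}\max_k\frac{\lambda_ix_{ij}v_{ijk}}{\sum_h\lambda_ha_h^k(x)}\Big]\le\nu(Y).$$
The last step holds because the vectors $\lambda_ix_{ij}v_i(g_j)$ lie in $Y$, and each denominator is at least the $k$th coordinate of their sum.

For every allocation $\mathbf B$ and dimension $k$, the choice of $x$ now implies
$$\sum_i\gamma_i(a^k(x))\,v_i(B_i)_k\le\sum_i\sum_{g_j\in B_i}\beta_{ij}(x)\le\nu(Y).$$
By (3), $\mathrm{Wmax}_{p,k}\le\nu(Y)\,W_p(a^k(x))$. Let $\delta\to0$ along a sequence for which $x$ converges. The limit is a fractional allocation with welfare at least $\mathrm{Wmax}_{p,k}/\nu(Y)$ in every dimension $k$. Lemma 11 and the monotonicity of $W_p$ complete the proof. ∎

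### Proof of Theorem 13

Since $\nu(Y)>1/\alpha$, there are nonzero $y_1,\dots,y_s\in Y$, with sum $u$, and dimensions $k_1,\dots,k_s$ with $u_{k_t}>0$, such that the matrix $P_{th}=y_{h,k_t}/u_{k_t}$ satisfies $\alpha\operatorname{tr}P>1$. Choose $\eta>0$ with $\alpha\operatorname{tr}P>1+\eta$.

The matrix $P$ is row-stochastic. Hence $\rho^\top=\sum_{d\ge0}(1+\eta)^{-d}\,\mathbf 1^\top P^d$ converges, is strictly positive, and satisfies $\rho^\top P\le(1+\eta)\rho^\top$. Set $z_h=y_h/\rho_h\in Y$ and $\omega_t=\rho_t/u_{k_t}$. Then
$$\sum_t\omega_tz_{h,k_t}\le1+\eta\quad(h\in[s]),\qquad\sum_t\omega_tz_{t,k_t}=\operatorname{tr}P.\tag{5}$$

Take $s$ agents and $s$ types of items, with $q$ items of each type. Agent $i$ has value vector $z_{i+h}$ for an item of type $h$, with indices modulo $s$. Giving all items of type $h$ to agent $t-h$, for every $h$, gives each agent the vector $qz_t$. Thus $\mathrm{Wmax}_{p,k_t}\ge qz_{t,k_t}$.

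Suppose that $\mathbf A$ satisfies (1). Multiply the inequality for $k_t$ by $\omega_t$, sum over $t$, and use $W_p\le W_1$. Since there are $sq$ items, (5) yields
$$\alpha q\operatorname{tr}P\le\sum_t\omega_t\Big(\frac1s\sum_iv_i(A_i)_{k_t}+c\Delta\Big)\le(1+\eta)q+c\Delta\sum_t\omega_t.$$
The last term does not depend on $q$, so this fails for large $q$. ∎

### Proof of Theorem 14

We already know that $\nu(Y)\le r$. The domain is a pointed polyhedral cone of dimension $r$, so it has a chain of faces
$$Y=F_1\supsetneq F_2\supsetneq\dots\supsetneq F_{r+1}=\{0\}.$$
Each face is obtained from $Y$ by requiring certain coordinates to be zero. Hence, for each $t\in[r]$, there are a coordinate $k_t$ that vanishes on $F_{t+1}$ and a vector $y_t\in F_t$ with $y_{t,k_t}>0$. In particular, $y_{h,k_t}=0$ for $h>t$. For any $T>0$, the vectors $T^ty_t$ show that
$$\nu(Y)\ge\sum_{t=1}^r\frac{T^ty_{t,k_t}}{\sum_{h\le t}T^hy_{h,k_t}}.$$
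The right side tends to $r$ as $T\to\infty$. ∎

### Proof of Theorem 15

For existence, average $\ell$ allocations, one optimal for each dimension. By monotonicity and homogeneity, the average has welfare at least $\mathrm{Wmax}_{p,k}/\ell$ in each dimension $k$. Now apply Lemma 11.

For the converse, let $n=\ell$ and $\kappa=\ell^{-1/p}$, with $\kappa=1$ if $p=-\infty$. Since $p<0$, we have $W_p(a)\le\kappa a_i$ for every $i$. Moreover, $W_p(1-\ell/\tau,\tau,\dots,\tau)\to\kappa$ as $\tau\to\infty$. Fix an integer $\tau>\ell$ such that
$$\omega:=W_p(1-\ell/\tau,\tau,\dots,\tau)>\frac{\kappa}{\alpha\ell}.$$

Suppose that $z_1,\dots,z_\ell\in\mathbb R^\ell_+$ satisfy
$$z_{ik}\ge\tau^2z_{kk}>0\qquad(i\ne k).\tag{6}$$
Take $m=\tau q$ items, each with value vector $z_i$ for agent $i$. For dimension $k$, give $q$ items to every agent $i\ne k$ and the rest to agent $k$. Agent $k$ obtains at least $(1-\ell/\tau)mz_{kk}$, and every other agent obtains at least $\tau mz_{kk}$. Hence $\mathrm{Wmax}_{p,k}\ge\omega mz_{kk}$.

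In any allocation, some agent $k$ receives at most $m/\ell$ items. Condition (1) in dimension $k$ would then imply
$$\alpha\omega mz_{kk}\le\kappa\,(mz_{kk}/\ell+c\Delta).$$
Since $\alpha\omega>\kappa/\ell$, this fails for every $k$ when $q$ is large.

It remains to construct vectors satisfying (6). For rank two, let $T=2\tau^2$ and $z_{ik}=T^{i-k}+T^{k-i}$. These vectors span the plane generated by $(T^k)_k$ and $(T^{-k})_k$. They satisfy $z_{kk}=2$ and $z_{ik}\ge T$ for $i\ne k$.

Finally, let $Y=V\cap\mathbb R_+^\ell$ be an irredundant linear domain. No coordinate vanishes on $V$, so $Y$ contains a strictly positive vector $z^+$. By Farkas' lemma, for each $i$ some vector of $V$ is negative in coordinate $i$ and nonnegative elsewhere. Adding a positive multiple of $z^+$ gives a vector $z'_i\in Y$ that vanishes in coordinate $i$ and nowhere else. The vectors $z_i=z_i'+\eta z^+$ lie in $Y$ and satisfy (6) for sufficiently small $\eta>0$. ∎
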